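\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3.5cm,left=2.5cm,right=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\overset{law}{\longrightarrow}}
\newcommand{\ah}{\widehat\alpha_n}
\newcommand{\Th}{\widehat T_n}
\begin{document}

\begin{center}
{\Large\textbf{A phase transition for maximum likelihood estimation in the $\alpha$-Brownian bridge with unknown pinning time}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A path on $[0,1]$ follows the $\alpha$-Brownian bridge $dX_t=-\alpha\frac{X_t}{T-t}dt+dW_t$ until an unknown time $T$, and then continues as a Brownian motion. We prove that the path determines $(\alpha,T)$ if and only if $|\alpha-2|\ge\sqrt2$. For $|\alpha-2|<\sqrt2$ and uniform $T$, its law is equivalent to Wiener measure. For $\alpha>\frac12$ we then find the behavior of the joint maximum likelihood estimator computed from $n$ observations. Outside $[2-\sqrt2,2+\sqrt2]$ it is asymptotically normal with the same variance as for known $T$, and one refitting step gives the optimal Berry-Ess\'een rate $1/\sqrt{\log n}$. Inside this interval it approaches the set of endpoints, whatever the true value. At the endpoints its limit law is half-normal, and $T$ is located to within $n^{-G}$, where $G$ is asymptotically arcsine distributed. No estimator improves on this exponent. The identifiability threshold is also found for nonlinear pinning forces and for an unknown pinning level.
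\end{abstract}

\noindent{\bf Keywords:} $\alpha$-Brownian bridge, unknown pinning time, MLE, Kolmogorov distance, singularity of measures, arcsine law.

\noindent{\bf 2020 Mathematics Subject Classification:} 62F12; 62M05; 60G30; 60F05.

\section{Introduction}

Let $W$ be a standard Brownian motion, $\alpha>0$ and $T\in(0,1)$. This paper concerns the process
\begin{equation}\label{model}
X_0=0,\qquad dX_t=-\alpha\frac{X_t}{T-t}\one_{\{t<T\}}\,dt+dW_t,\qquad 0\le t\le1 .
\end{equation}
It is an $\alpha$-Brownian bridge up to time $T$, it satisfies $X_T=0$, and it moves freely afterwards. We write $\PP_{\alpha,T}$ for its law and $\PP$ for Wiener measure.

The $\alpha$-Brownian bridge originates in the arbitrage model of Brennan and Schwartz \cite{BS}. Its statistical theory has been developed for known $T$, around the maximum likelihood estimator (MLE)
\begin{equation}\label{mle}
\widetilde\alpha_t=-\int_0^t\frac{X_u}{T-u}\,dX_u\bigg/\int_0^t\frac{X_u^2}{(T-u)^2}\,du,\qquad t<T .
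\end{equation}
The main facts, as $t\uparrow T$, are these:
\begin{itemize}
\item different values of $\alpha$ give mutually singular laws \cite{BP1}, and $\widetilde\alpha_t\to\alpha$ almost surely for every $\alpha>0$ \cite{BP2};
\item the limit law of the error is Cauchy for $\alpha<\frac12$, of Dickey-Fuller type for $\alpha=\frac12$, and normal for $\alpha>\frac12$ \cite{BP2};
\item for $\alpha>\frac12$, the Kolmogorov distance to the normal law has exact order $|\log(T-t)|^{-1/2}$, by the theorem of Es-Sebaiy and Moustaaid \cite{EM}.
\end{itemize}
See also \cite{GT} for the bias and \cite{EN} for fractional noise.

All these results draw their information from an arbitrarily small neighborhood of $T$, so they require $T$ exactly. But the time of a singular drift need not be announced, as with the drift bursts of \cite{COR}. In \eqref{model}, $T$ is just one of uncountably many zeros of the path. Our aim is to determine how much of the theory survives when $T$ is unknown. The answer depends on the position of $\alpha$ relative to the interval
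\[
J=(\alpha_-,\alpha_+),\qquad \alpha_\pm=2\pm\sqrt2 .
\]
If $\alpha\notin J$, the path determines both $\alpha$ and $T$. If $\alpha\in J$, neither can be estimated consistently, even from the whole path (Theorem \ref{thm1}). So a weak pinning force and a strong one can both be found, and an intermediate one cannot.

Our main result, Theorem \ref{thm2}, describes the joint MLE $(\ah,\Th)$ computed from $X_{1/n},X_{2/n},\dots,X_1$, which is defined in \eqref{joint}. For $\alpha>\frac12$, and with $Z$ a standard normal variable, it gives the following as $n\to\infty$.
\begin{itemize}
\item If $|\alpha-2|>\sqrt2$, then $\ah$ is asymptotically normal with the same variance as for known $T$. A refitted version $\check\alpha_n$ satisfies
\[
\frac{c}{\sqrt{\log n}}\le\sup_{z\in\mathbb R}\left|\PP_{\alpha,T}\left(\sqrt{\frac{\log n}{2\alpha-1}}\,(\alpha-\check\alpha_n)\le z\right)-P(Z\le z)\right|\le\frac{C}{\sqrt{\log n}} .
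\]
\item If $\alpha=\alpha_\pm$, then
\[
\pm\sqrt{\frac{\log n}{2\alpha-1}}\,(\ah-\alpha)\law|Z|,\qquad -\frac{\log|\Th-T|}{\log n}\law\text{the arcsine law on }[0,1].
\]
\item If $|\alpha-2|<\sqrt2$, the distance from $\ah$ to $\{\alpha_-,\alpha_+\}$ is $o_P(1/\sqrt{\log n})$.
\end{itemize}
The theorem also covers the transition window of width $1/\sqrt{\log n}$ around $\alpha_\pm$. Theorem \ref{thm3} shows that no estimator of $T$ improves on the arcsine law. Theorem \ref{thm4} extends the threshold to nonlinear forces and to an unknown pinning level. In the latter case $J$ becomes $(3-\sqrt6,3+\sqrt6)$.

The closest earlier work on a hidden singular drift is that of Davis and Monroe \cite{DM}. For uniform $T$, they showed that the law of $W_t+c\sqrt{(t-T)^+}$ is absolutely continuous with respect to $\PP$ if $0<c<2$, and singular if $c>\sqrt8$. Yaskov \cite{Ya} gave the complete description of equivalence for that model, which is connected with Gaussian multiplicative chaos \cite{Ka}. There the signal is deterministic given $T$, and the log-likelihood is a Gaussian field. Here the drift depends on the path, the log-likelihood lies in the second Wiener chaos up to a constant, and the main question is the law of the estimators. Ordinary Brownian bridges with unknown length or endpoint are studied in \cite{BBE,Gl,EV}, for the purposes of filtering and optimal stopping.

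We borrow two ideas. Truncating the likelihood at all scales before taking a second moment is the method of Berestycki \cite{Be}. Deciding the critical case through the oscillation of the likelihood along the true parameter follows Lyons \cite{Ly}. The behavior of $\ah$ inside $J$ is a statistical counterpart of the freezing phenomenon of Derrida and Spohn \cite{DS}.

Section 2 collects the tools. Section 3 treats identifiability, Section 4 the MLE, and Section 5 general pinning forces.

\section{Preliminaries}

We let $X$ be the canonical process on the continuous functions on $[0,1]$ that vanish at $0$, with filtration $(\F_t)$. For $t<0$ we set $X_t=0$ and take $\F_t$ trivial. Expectation under $\PP$ is denoted by $\EE$. The letter $w$ stands for a standard Brownian motion appearing in a limit.

\medskip\noindent$\bullet$ \textbf{The likelihood.} For $\beta,\rho>0$ and $\tau\in(0,1]$, put
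\[
Y_\rho(\tau)=\frac{X_{\tau-\rho}}{\sqrt\rho},\qquad A_\rho(\tau)=\int_\rho^\infty\frac{X_{\tau-u}^2}{u^2}\,du,
\]
\begin{equation}\label{lik}
\ell_\rho(\beta,\tau)=\frac\beta2\Big[\log^+\frac\tau\rho-Y_\rho(\tau)^2+(1-\beta)A_\rho(\tau)\Big].
\end{equation}
This vanishes for $\rho\ge\tau$. By Girsanov's theorem and It\^o's formula for $X_t^2/(\tau-t)$, the density of $\PP_{\beta,\tau}$ with respect to $\PP$ on $\F_{\tau-\rho}$ is $e^{\ell_\rho(\beta,\tau)}$. Thus $e^{\ell_\rho(\beta,\tau)}$ is a $\PP$-martingale in the time $\tau-\rho$, and $e^{\ell_\rho(\beta,\tau)}\cdot\PP$ is the law obtained by switching the drift off at time $\tau-\rho$.

Formula \eqref{lik} makes sense for every continuous path, and it is invariant under Brownian scaling of $(X,\tau,\rho)$. Its maximizer in $\beta$ is
\begin{equation}\label{abar}
\overline\alpha_\rho(\tau)=\frac12+\frac{\log^+(\tau/\rho)-Y_\rho(\tau)^2}{2A_\rho(\tau)},
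\end{equation}
which we set equal to $\frac12$ when $A_\rho(\tau)=0$. In particular $\overline\alpha_\rho(T)=\widetilde\alpha_{T-\rho}$.

\medskip\noindent$\bullet$ \textbf{Logarithmic time.} Let $0<r\le T$ and $U_s=Y_{re^{-s}}(T)$. Under $\PP_{\alpha,T}$,
\[
dU_s=-(\alpha-\tfrac12)U_s\,ds+dB_s,
\]
where $B$ is a Brownian motion independent of $\F_{T-r}$. Unless stated otherwise $r=T$, so that $U_0=0$. Suppose $\alpha>\frac12$, and define
\[
V_s=\int_0^sU_v\,dB_v,\qquad h(\alpha)=\frac{\alpha^2}{2(2\alpha-1)},\qquad\text{so that}\quad h'(\alpha)=\frac{\alpha(\alpha-1)}{(2\alpha-1)^2}.
\]
Then $h<1$ on $J$, $h(\alpha_\pm)=1$, and $h>1$ elsewhere on $(\frac12,\infty)$. It\^o's formula gives
\begin{equation}\label{ito}
A_{re^{-s}}(T)-A_r(T)=\int_0^sU_v^2\,dv=\frac{s+U_0^2-U_s^2+2V_s}{2\alpha-1},
\end{equation}
and hence
\begin{equation}\label{walk}
\ell_{re^{-s}}(\beta,T)-\ell_r(\beta,T)=\Big(h(\alpha)-\frac{(\beta-\alpha)^2}{2(2\alpha-1)}\Big)(s+U_0^2-U_s^2)-\frac{\beta(\beta-1)}{2\alpha-1}V_s .
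\end{equation}
Given $U_0$, the variable $U_s$ is Gaussian, with mean at most $|U_0|$ in modulus and variance at most $1/(2\alpha-1)$. Since $U_s^2/s$ and $V_s/s$ tend to $0$ almost surely,
\begin{equation}\label{lln}
\ell_\rho(\alpha,T)/\log(1/\rho)\longrightarrow h(\alpha)\quad\text{as }\rho\to0,\qquad\PP_{\alpha,T}\text{-a.s.}
\end{equation}
As $N\to\infty$ we also have
\begin{equation}\label{fclt}
\max_{s\le N}U_s^2=o_P(\sqrt N),\qquad \Big(\frac{V_{xN}}{\sqrt N}\Big)_{0\le x\le1}\law\frac{w}{\sqrt{2\alpha-1}}\quad\text{in }C[0,1].
\end{equation}
The second statement is the martingale central limit theorem, the bracket being given by \eqref{ito}. Both remain valid when $U_0\in[-1,1]$ and the parameter depend on $N$, provided that the parameter tends to $\alpha$.

\medskip\noindent$\bullet$ \textbf{Oscillations of the path.} For small $\eps>0$ we always write
\[
N=\log(1/\eps),\qquad\lambda=\log N,\qquad\eta=\eps N^{-6}.
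\]
For $\alpha>\frac12$ we have $\EE_{\alpha,T}X_t^2\le C|T-t|$, so \eqref{model} gives $\EE_{\alpha,T}(X_t-X_s)^2\le C|t-s|$. By Dudley's bound and Gaussian concentration, the oscillation of $X$ on an interval $I$ exceeds $y\sqrt{|I|}$ with probability at most $Ce^{-cy^2}$. Consider the events
\begin{align*}
\mathcal M&=\big\{|X_t-X_s|\le N\sqrt{|t-s|\vee\eta}\ \text{ for all }s,t\le1\big\},\\
\mathcal G_1&=\big\{|X_t|\le\lambda\sqrt{|t-T|\vee\eps}\ \text{ for all }t\le1\big\}.
\end{align*}
Using the intervals $[i2^j\eta,(i+2)2^j\eta]$ and $[T-2^j\eps,T+2^j\eps]$, we get
\begin{equation}\label{osc}
\PP(\mathcal M^c)+\PP_{\alpha,T}(\mathcal M^c)\le Ce^{-cN^2},\qquad\PP_{\alpha,T}(\mathcal G_1^c)\le CNe^{-c\lambda^2},
\end{equation}
uniformly for $\alpha$ in compact subsets of $(\frac12,\infty)$.

\medskip\noindent$\bullet$ \textbf{Kolmogorov distance.} Write $d(F)=\sup_z|P(F\le z)-P(Z\le z)|$. For $\gamma>0$ and $q\ge\frac12$, one has the elementary bounds
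\begin{equation}\label{kol}
|d(F)-d(F')|\le\gamma+P(|F-F'|>\gamma),\qquad|d(qF)-d(F)|\le C|q-1| .
\end{equation}
We use two results for known $T$. First, $\overline\alpha_\rho(T)\to\alpha$ almost surely as $\rho\to0$, for every $\alpha>0$ \cite{BP2}. Second, by \cite[Theorem 1]{EM}, for $\alpha>\frac12$ and all small $\rho$,
\begin{equation}\label{EM}
\frac{c}{\sqrt{\log(1/\rho)}}\le d\left(\sqrt{\frac{\log(1/\rho)}{2\alpha-1}}\,\big(\alpha-\overline\alpha_\rho(T)\big)\right)\le\frac{C}{\sqrt{\log(1/\rho)}} .
\end{equation}

The positive constants $c,C$ may change between occurrences. They may depend on fixed parameters such as $T$, but never on $\eps$, $n$ or the running point $(\beta,\tau)$. Estimates are asserted for sufficiently small $\eps$.

\section{Identifiability of the parameters}

Let $K=[a_1,a_2]$ with $0<a_1<1<a_2$, and let $0\le\kappa\le a_1^2/4$. For a path $x$, let $\Lambda(\beta,\tau;x)$ be the value of $\ell_\eps(\beta,\tau)+\kappa Y_\eps(\tau)^2$ at $x$. By \emph{the grid} we mean the points $(a_1+iN^{-4},\eps+j\eta)$ of $K\times[\eps,1]$, with $i,j$ integers. The first lemma reduces suprema to the grid.

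\begin{lemma}\label{stab}
Suppose that $\mathcal M$ holds and $\|x-X\|_\infty\le N\sqrt\eta$. If $(\beta,\tau)$ and $(\beta',\tau')$ lie in $K\times[\eps,1]$, with $|\beta-\beta'|\le N^{-4}$ and $|\tau-\tau'|\le\eta$, then
\[
\big|\Lambda(\beta,\tau;x)^+-\Lambda(\beta',\tau';X)^+\big|\le1 .
\]
\end{lemma}

\begin{proof}
We have $|x_{\tau-u}-X_{\tau'-u}|\le2N\sqrt\eta$ for all $u\ge0$. So the two values of $Y=Y_\eps$ differ by at most $2N\sqrt{\eta/\eps}=2N^{-2}$. By Minkowski's inequality, so do the two values of $\sqrt A=\sqrt{A_\eps}$.

On $\mathcal M$ we have $|X_{\tau'-u}|\le|X_{\tau'-\eps}|+N\sqrt u\,\one_{\{u\le1\}}$ for $u\ge\eps$. Hence $\sqrt A\le|Y|+2N^{3/2}$ for both pairs $(Y,A)$. In both cases, therefore,
\[
\Lambda\le\frac\beta2\Big[N-Y^2+(1-a_1)\big(|Y|+2N^{3/2}\big)^2\Big]+\kappa Y^2\le-\frac{a_1^2}4Y^2+CN^{3/2}|Y|+CN^3 .
\]
If both values of $\Lambda$ are negative, there is nothing to prove. Otherwise $|Y|+\sqrt A\le CN^{3/2}$ for one pair, and thus for both. The values of $Y^2$, and those of $A$, then differ by $O(N^{-1/2})$. Also $|\log(\tau/\tau')|\le N^{-6}$, and the change of $\beta$ contributes $O(N^3N^{-4})$.
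\end{proof}

\begin{lemma}\label{null}
For $y\ge1$,
\[
\PP\Big(\sup_{\beta\in K,\ \tau\le1}\ell_\eps(\beta,\tau)>N+y\Big)\le CN^{10}e^{-y}+Ce^{-cN^2}.
\]
\end{lemma}

\begin{proof}
The grid has at most $CN^{10}e^N$ points. At each of them $\EE e^{\ell_\eps}=1$, so $\PP(\ell_\eps>N+y-1)\le e^{1-N-y}$. Now apply Lemma \ref{stab} with $\kappa=0$, and \eqref{osc}.
\end{proof}

The next lemma uses the time order of the candidate pinning times. It replaces any computation with the joint law of two likelihoods.

\begin{lemma}\label{second}
Let $0<r\le1$, and let $(\xi_\tau)_{0<\tau\le1}$ be a bounded, nonnegative, measurable, adapted process. Suppose that $\EE[\xi_\tau|\F_t]\le\varphi(\tau-t)$ for $(\tau-r)^+\le t<\tau$, where $\varphi$ is deterministic. Put $\xi_\tau^\circ=\EE[\xi_\tau|\F_{\tau-r}]$. Then
\[
\EE\Big(\int_0^1(\xi_\tau-\xi^\circ_\tau)\,d\tau\Big)^2\le4\int_0^1\EE\xi_\tau\,d\tau\int_0^r\varphi(u)\,du .
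\]
\end{lemma}

\begin{proof}
Let $\Delta_\tau=\xi_\tau-\xi_\tau^\circ$ and $\tau<\tau'$. If $\tau'-\tau\ge r$, then $\EE[\Delta_{\tau'}|\F_\tau]=0$. Otherwise $\EE[\xi_{\tau'}|\F_\tau]$ and its conditional expectation $\xi^\circ_{\tau'}$ both lie in $[0,\varphi(\tau'-\tau)]$. In that case
\[
|\EE\Delta_\tau\Delta_{\tau'}|\le\varphi(\tau'-\tau)\,\EE|\Delta_\tau|\le2\varphi(\tau'-\tau)\,\EE\xi_\tau .
\]
Integrate over $\tau<\tau'$ and multiply by two.
\end{proof}

We can now decide when the parameters are identifiable. Put $\QQ_\alpha=\int_0^1\PP_{\alpha,T}\,dT$.

\begin{theorem}\label{thm1}
(i) If $\alpha\in J$, then $\QQ_\alpha$ is equivalent to $\PP$. A sequence of estimators of $\alpha$, even one using the whole path, can be consistent for almost every $T$ at no more than one point of $J$. For $\alpha\in J$, no sequence of estimators of $T$ is consistent for almost every $T$, even if $\alpha$ is known.

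(ii) There are Borel functions $\alpha^*,T^*$ of the path such that
\[
\PP_{\alpha,T}(\alpha^*=\alpha,\ T^*=T)=1\qquad\text{for all }\alpha\in(0,\infty)\setminus J\text{ and }T\in(0,1).
\]
For these $\alpha$, the measure $\QQ_\alpha$ is singular with respect to $\PP$.
\end{theorem}

\begin{proof}
(i) \emph{Absolute continuity.} Fix $\gamma\in(h(\alpha),1)$ and $H\ge1$. Define
\[
\mathcal E_{\tau,\eps}=\{e^{\ell_\rho(\alpha,\tau)}\le H\rho^{-\gamma}\text{ for all }\rho\in[\eps,1]\},\qquad\xi_\tau=e^{\ell_\eps(\alpha,\tau)}\one_{\mathcal E_{\tau,\eps}} .
\]
For $t<\tau$, keep only the constraint at $\rho=(\tau-t)\vee\eps$ and use the martingale property. This gives $\EE[\xi_\tau|\F_t]\le H(\tau-t)^{-\gamma}$. Also $\EE\xi_\tau\le1$. By Lemma \ref{second} with $r=1$, the norm of $\int_0^1\xi_\tau d\tau$ in $L^2(\PP)$ is at most a constant $C_H$ independent of $\eps$.

Under $\PP_{\alpha,\tau}$, and for $\eps<\tau$, the path $X_{t\wedge(\tau-\eps)}+W_t-W_{t\wedge(\tau-\eps)}$ has law $e^{\ell_\eps(\alpha,\tau)}\cdot\PP$. It agrees with $X$ up to time $\tau-\eps$ and converges uniformly to $X$ as $\eps\to0$. Put $\mathcal E_\tau=\bigcap_\eps\mathcal E_{\tau,\eps}$. For bounded continuous $\Phi\ge0$, Fatou's lemma gives
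\[
\int_0^1\EE_{\alpha,\tau}[\Phi\one_{\mathcal E_\tau}]\,d\tau\le\liminf_{\eps\to0}\EE\Big[\Phi\int_0^1\xi_\tau\,d\tau\Big]\le C_H\|\Phi\|_{L^2(\PP)} .
\]
The resulting bound extends to indicators of closed sets and then, by regularity, to indicators of Borel sets. So $\int_0^1\PP_{\alpha,\tau}(\,\cdot\cap\mathcal E_\tau)d\tau\ll\PP$. By \eqref{lln}, these measures increase to $\QQ_\alpha$ as $H\to\infty$.

\emph{Equivalence.} For $0<b\le1$, let $Z_b$ be the density of $\int_0^b\PP_{\alpha,\tau}d\tau$ with respect to $\PP$. It is $\F_b$-measurable and nondecreasing in $b$. By Brownian scaling, $\PP(Z_b>0)$ does not depend on $b$. Hence the events $\{Z_b>0\}$ coincide up to null sets. Their probability is positive, so it equals $1$ by Blumenthal's law.

\emph{Estimation.} Estimators that are consistent at $\alpha\in J$ for almost every $T$ converge to $\alpha$ in $\QQ_\alpha$-probability, and therefore in $\PP$-probability. This can happen for only one $\alpha$. Consistent estimators of $T$ would make $\int_0^{1/2}\PP_{\alpha,\tau}d\tau$ and $\int_{1/2}^1\PP_{\alpha,\tau}d\tau$ mutually singular. But the first measure is equivalent to $\PP$, and the second is absolutely continuous.

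(ii) For $q\le1$, let $\mathcal D_q\in\F_q$ be the event that, for some integer $j\ge2$,
\[
\sup_{1/j\le\beta\le j,\ \tau\le q}\ell_{e^{-k}}(\beta,\tau)>k+k^{1/3}\qquad\text{for infinitely many integers }k\ge1 .
\]
Lemma \ref{null} and the Borel-Cantelli lemma give $\PP(\mathcal D_1)=0$. Hence $\PP_{\alpha,T}(\mathcal D_q)=0$ for $q<T$.

We claim that, for $\alpha\notin J$, we have $\ell_{e^{-k}}(\alpha,T)>k+k^{1/3}$ infinitely often, $\PP_{\alpha,T}$-a.s. Write $s=k+\log T$.
\begin{itemize}
\item If $\alpha>\frac12$ and $h(\alpha)>1$, this follows from \eqref{lln}.
\item If $\alpha=\alpha_\pm$, then by \eqref{walk} and \eqref{fclt} the variable $N^{-1/2}\max_{k\le N}(\ell_{e^{-k}}(\alpha,T)-k)$ converges in law to a positive multiple of $\max_{[0,1]}w$. This limit is a.s. positive, so $\sup_k(\ell_{e^{-k}}(\alpha,T)-k-k^{1/3})=\infty$ a.s.
\item If $\alpha=\frac12$, then $U$ is a Brownian motion and $\ell_{e^{-k}}(\alpha,T)/k^2\law\frac18\int_0^1w_x^2dx$. So $\ell_{e^{-k}}(\alpha,T)/k\to\infty$ in probability, and a.s. along a subsequence.
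\item If $\alpha<\frac12$, then $e^{(\alpha-1/2)s}U_s$ converges a.s. to a nondegenerate Gaussian variable. By \eqref{lik}, $\ell_{e^{-k}}(\alpha,T)\sim\alpha^2U_s^2/(2-4\alpha)$, which grows exponentially.
\end{itemize}
Thus $\PP_{\alpha,T}(\mathcal D_q)=1$ for $q\ge T$. In particular $\QQ_\alpha(\mathcal D_1)=1$, which proves singularity. Let $T^*$ be the infimum of the rational $q\in(0,1)$ for which $\mathcal D_q$ occurs, with $\inf\emptyset=1$. Then $T^*$ and $\alpha^*=\limsup_k\overline\alpha_{e^{-k}}(T^*)$ have the required property.
\end{proof}

\section{Limit laws and optimal rate of convergence of the MLE}

We now observe only $X_{i/n}$ for $0\le i\le n$. Let $X^n$ be the polygonal interpolation of these values. A superscript $n$ indicates that a quantity is computed from $X^n$. Fix $K=[a_1,a_2]$ with $\frac12<a_1<\alpha_-$ and $a_2>\alpha_+$, and take
\[
\eps=\frac{(\log n)^6}{n},\qquad\eps'=\eps\exp(N^{1/3}).
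\]
Then $N\sim\log n$ and $1/n\le\eta$, so Lemma \ref{stab} applies to $x=X^n$. The joint MLE is any measurable maximizer of the likelihood stopped at distance $\eps$ from the candidate pinning time. The refitted estimator inserts $\Th$ into \eqref{abar}. That is,
\begin{equation}\label{joint}
(\ah,\Th)\in\mathop{\rm argmax}_{(\beta,\tau)\in K\times[\eps,1]}\ell^n_\eps(\beta,\tau),\qquad\check\alpha_n=\overline\alpha^{\,n}_{\eps'}(\Th).
\end{equation}
We write $\widehat\ell$ for the maximum. It is nonnegative, since $\ell^n_\eps(\beta,\eps)=0$.

Fix $T\in(0,1)$ and put $N_T=\log(T/\eps)$. The estimates preceding Theorem \ref{thm2} are uniform in the true value $\alpha\in K$. Let $\mathcal G$ be the event that $\mathcal M$ and $\mathcal G_1$ hold and
\begin{equation}\label{Vinc}
|V_s-V_{s'}|\le3\lambda^2\sqrt{1+|s-s'|},\qquad0\le s,s'\le N_T .
\end{equation}
On $\mathcal G_1$ we have $|U_s|\le\lambda$ for $s\le N_T$. For integers $0\le i<j$, the exponential martingale inequality then bounds by $2e^{-\lambda^2/2}$ the probability that $\mathcal G_1$ holds and $\sup_{i\le s\le j\wedge N_T}|V_s-V_i|>\lambda^2\sqrt{j-i}$. Together with \eqref{osc}, this gives $\PP_{\alpha,T}(\mathcal G^c)=O(1/N)$.

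A candidate at distance $Te^{-s}$ from $T$ shares the first $s$ logarithmic scales with $T$. The lemmas below show that the best such candidate gains at most one unit of log-likelihood on each remaining scale, and that this gain is attained for $\beta=\alpha_\pm$. The relevant process is therefore
\[
\Psi_\beta(s)=\Big(h(\alpha)-1-\frac{(\beta-\alpha)^2}{2(2\alpha-1)}\Big)s-\frac{\beta(\beta-1)}{2\alpha-1}V_s .
\]

\begin{lemma}\label{compare}
On $\mathcal G$, for $\beta\in K$, $\tau\in(0,1]$ and $|\tau-T|\vee\eps\le\delta\le1$,
\[
\ell_\delta(\beta,\tau)+\log(\delta/\eps)=N+\Psi_\beta\big(\log^+(T/\delta)\big)+O(\lambda^2).
\]
\end{lemma}

\begin{proof}
For $\tau=T$ this follows from \eqref{walk}. It remains to show that $\ell_\delta(\beta,\tau)-\ell_\delta(\beta,T)=O(\lambda^2)$.

The logarithms in \eqref{lik} differ by at most $\log2$, and both values of $Y_\delta^2$ are at most $2\lambda^2$. Write $A_\delta(\tau)=\int_{-\infty}^{\tau-\delta}X_t^2(\tau-t)^{-2}dt$. The range $t\ge T-2\delta$ contributes at most $4\lambda^2$ to each of $A_\delta(\tau)$ and $A_\delta(T)$. For $t<T-2\delta$, the two integrands differ by at most $\lambda^2(T-t)\cdot C\delta(T-t)^{-3}$, whose integral is $O(\lambda^2)$.
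\end{proof}

From now on $\kappa=\frac14\min(a_1^2,2a_1-1)$, and
\[
\delta(\tau)=|\tau-T|\vee\eps,\qquad s(\tau)=\log^+\big(T/\delta(\tau)\big)\in[0,N_T].
\]

\begin{lemma}\label{upper}
With $\PP_{\alpha,T}$-probability $1-O(1/N)$, for all $(\beta,\tau)\in K\times[\eps,1]$,
\[
\ell^n_\eps(\beta,\tau)+\kappa Y^n_\eps(\tau)^2\le\big[N+\Psi_\beta(s(\tau))+\log\tau\big]^++C\lambda^2 .
\]
\end{lemma}

\begin{proof}
Fix a grid point $(\beta,\tau)$. Put $\delta=\delta(\tau)$ and $r=\delta\wedge\tau$, so that $\ell_r(\beta,\tau)=\ell_\delta(\beta,\tau)$. The variable
\[
\zeta=\Lambda(\beta,\tau;X)-\ell_r(\beta,\tau)
\]
depends only on the path on $I=[\tau-r,\tau-\eps]$. We claim that
\begin{equation}\label{expmom}
\EE_{\alpha,T}[e^\zeta\one_{\mathcal G_1}]\le e^{C\lambda^2}.
\end{equation}
On $\mathcal G_1$ we have $Y_r(\tau)^2\le2\lambda^2$. This settles the case $r=\eps$, so assume $r>\eps$.

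If $\tau>T$, then $I$ starts at $T$, and the path on $I$ is Brownian given $\F_{\tau-r}$. If $\tau<T$, its conditional density with respect to the Brownian law is
\[
\exp\big(\ell_{\delta+\eps}(\alpha,T)-\ell_{\delta+r}(\alpha,T)\big).
\]
Since $\delta+r\le2\delta$, this density is at most $e^{C\lambda^2}$ whenever the bound defining $\mathcal G_1$ holds on $I$. In both cases it is thus enough to estimate the conditional mean of $e^\zeta$ under the Brownian law.

By a change of measure, that mean equals the mean of $\exp(\kappa U^2_{\log(r/\eps)})$, where $U$ has parameter $\beta$ and starts from $Y_r(\tau)$. By the choice of $\kappa$, it is at most $\sqrt2\exp(2\kappa Y_r(\tau)^2)$. This proves \eqref{expmom}.

By Markov's inequality,
\[
\PP_{\alpha,T}\big(\mathcal G_1,\ \zeta>\log(r/\eps)+(C+1)\lambda^2\big)\le(\eps/r)e^{-\lambda^2}.
\]
Since $\eps/r\le\eps/\tau+\eps/\delta(\tau)$, the sum of these bounds over the grid is at most $CN^{11}e^{-\lambda^2}=O(1/N)$. Moreover $r/\delta\le2\tau/T$, as one sees by considering $\tau\ge T/2$ and $\tau<T/2$ separately. By Lemma \ref{compare}, with probability $1-O(1/N)$,
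\[
\Lambda(\beta,\tau;X)\le N+\Psi_\beta(s(\tau))+\log\tau+C\lambda^2\qquad\text{on the whole grid.}
\]
Moving an arbitrary point to a neighboring grid point changes $s(\tau)$ and $\log\tau$ by at most $1$. By \eqref{Vinc}, it changes the right side by $O(\lambda^2)$. Lemma \ref{stab} completes the proof.
\end{proof}

For the matching lower bound, we show that Brownian motion itself has times that imitate a bridge with parameter $\alpha_\pm$. The error has to be $o(\sqrt N)$.

\begin{lemma}\label{imit}
Let $\alpha_*\in\{\alpha_-,\alpha_+\}$ and $\theta>0$. As $\eps\to0$,
\[
\PP\Big(\ell_\eps(\alpha_*,\tau)\ge N-\theta\sqrt N\ \text{ for some }\tau\in[e^{-\theta\sqrt N},1]\Big)\longrightarrow1 .
\]
\end{lemma}

\begin{proof}
Let $g=\theta'\sqrt N$ with $0<\theta'\le\theta$, and let $r=e^{-g}$. Put $L_\rho(\tau)=\ell_\rho(\alpha_*,\tau)-\ell_r(\alpha_*,\tau)$ and
\[
\mathcal T_\tau=\big\{|L_\rho(\tau)-\log(r/\rho)|\le g/4\ \text{ for all }\rho\in[\eps,r]\big\}.
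\]
Define $\xi_\tau=0$ for $\tau<r$, and otherwise
\[
\xi_\tau=r^{-1/2}\,\one_{\{|Y_r(\tau)|\le1\}}\,e^{L_\eps(\tau)}\,\one_{\mathcal T_\tau}.
\]
For $0<u\le r$, the martingale property and the constraint at $\rho=u\vee\eps$ give
\[
\EE[\xi_\tau|\F_{\tau-u}]\le r^{-1/2}\,e^{g/4}\frac r{u\vee\eps}=\frac{r^{1/4}}{u\vee\eps}.
\]
Also $\int_0^1\EE\xi_\tau d\tau\le r^{-1/2}\int_0^1\PP(|X_t|\le\sqrt r)dt\le2$. Lemma \ref{second} therefore yields
\begin{equation}\label{L2}
\EE\Big(\int_0^1(\xi_\tau-\xi_\tau^\circ)d\tau\Big)^2\le8r^{1/4}(1+N)\longrightarrow0 .
\end{equation}

By a change of measure, \eqref{walk} and $h(\alpha_*)=1$, we have $\xi_\tau^\circ=r^{-1/2}\one_{\{|Y_r(\tau)|\le1\}}\,p_N(Y_r(\tau))$ for $\tau\ge r$. Here $p_N(y)$ is the probability, for $U$ with parameter $\alpha_*$ started at $y$, that
\[
\Big|y^2-U_s^2-\frac{\alpha_*(\alpha_*-1)}{2\alpha_*-1}V_s\Big|\le\frac{\theta'\sqrt N}4\qquad\text{for all }s\le N-g .
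\]
Brownian motion stays in any given neighborhood of $0$ during $[0,1]$ with positive probability. So \eqref{fclt} gives $p>0$ such that $\inf_{|y|\le1}p_N(y)\ge p$ for large $N$. Consequently
\[
\int_0^1\xi_\tau^\circ\,d\tau\ge\frac p{\sqrt r}\int_0^{1-r}\one_{\{|X_t|\le\sqrt r\}}dt .
\]
The right side converges a.s. to $2p$ times the local time of $X$ at $0$, which is positive. By \eqref{L2}, with probability tending to $1$ there is a $\tau\in[r,1]$ with $\xi_\tau>0$. For this $\tau$ we have $|Y_r(\tau)|\le1$ and $L_\eps(\tau)\ge N-5g/4$.

It remains to bound $\ell_r(\alpha_*,\tau)$ from below. Apply Lemma \ref{null} with $r$ in place of $\eps$ and with the interval $[\frac12,2]$. It gives $\sup_{\tau'}\ell_r(\frac12,\tau')\le2g$ with probability tending to $1$. By \eqref{lik}, this forces $A_r(\tau)\le16g+2$, and so $\ell_r(\alpha_*,\tau)\ge-Cg$. Hence $\ell_\eps(\alpha_*,\tau)\ge N-C\theta'\sqrt N$ with an absolute constant $C$. Choose $\theta'$ small enough.
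\end{proof}

\begin{lemma}\label{lower}
Let $\alpha_*\in\{\alpha_-,\alpha_+\}$, $x\in[0,1)$ and $\theta>0$. Then, uniformly in $\alpha\in K$,
\[
\PP_{\alpha,T}\big(\widehat\ell\ge N+\Psi_{\alpha_*}(xN)-\theta\sqrt N\big)\longrightarrow1 .
\]
\end{lemma}

\begin{proof}
The path $X'_u=X_{T+u}$ is a standard Brownian motion. Write $\ell'$ for \eqref{lik} computed from $X'$, and put $\delta=\min(T,1-T)e^{-xN}$. Rescale $[0,\delta]$ to $[0,1]$ and apply Lemma \ref{imit} with $\eps/\delta$ in place of $\eps$. With probability tending to $1$, there is a $u\in[\delta e^{-\theta\sqrt N},\delta]$ such that
\[
\ell'_\eps(\alpha_*,u)\ge\log(u/\eps)-\theta\sqrt N .
\]
Since $X_T=0$, we have $\ell_\eps(\alpha_*,T+u)=\ell_u(\alpha_*,T+u)+\ell'_\eps(\alpha_*,u)$. On $\mathcal G$, Lemma \ref{compare} then gives
\[
\ell_\eps(\alpha_*,T+u)\ge N+\Psi_{\alpha_*}(\log(T/u))-\theta\sqrt N-C\lambda^2 .
\]
Now $|\log(T/u)-xN|\le\theta\sqrt N+C$. By \eqref{Vinc}, the right side is at least $N+\Psi_{\alpha_*}(xN)-C\theta\sqrt N$ for large $N$, with $C$ independent of $\theta$. Lemma \ref{stab} with $\kappa=0$ transfers this bound to $\widehat\ell$. Since $\theta$ is arbitrary, the lemma follows.
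\end{proof}

We come to the main result. For $\mu\in\mathbb R$, let $M_\mu$ be the maximum of $w_x+\mu x$ over $x\in[0,1]$, and let $G_\mu\in(0,1)$ be the a.s. unique point where it is attained. By L\'evy's classical results, $M_0$ has the law of $|Z|$, and $P(G_0\le x)=\frac2\pi\arcsin\sqrt x$.

\begin{theorem}\label{thm2}
Let $T\in(0,1)$.

(i) Suppose that $\alpha\in(a_1,a_2)$ and $|\alpha-2|>\sqrt2$. Under $\PP_{\alpha,T}$, for all large $n$,
\[
d\left(\sqrt{\frac{\log n}{2\alpha-1}}\,(\alpha-\ah)\right)\le\frac{C(\log\log n)^4}{\sqrt{\log n}},
\]
\[
\frac c{\sqrt{\log n}}\le d\left(\sqrt{\frac{\log n}{2\alpha-1}}\,(\alpha-\check\alpha_n)\right)\le\frac C{\sqrt{\log n}} .
\]
Moreover $|\Th-T|\le n^{-1}e^{C(\log\log n)^4}$ with probability $1-O(1/\log n)$.

(ii) Let $\mu\in\mathbb R$ and $\alpha_n=\alpha_\pm\pm\mu\sqrt{(2\alpha_\pm-1)/\log n}$, with the same sign throughout. Under $\PP_{\alpha_n,T}$,
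\[
\left(\pm\sqrt{\frac{\log n}{2\alpha_\pm-1}}\,(\ah-\alpha_\pm),\ -\frac{\log|\Th-T|}{\log n}\right)\law(M_\mu,G_\mu).
\]

(iii) Suppose that $|\alpha-2|<\sqrt2$. Under $\PP_{\alpha,T}$,
\[
\min\big(|\ah-\alpha_-|,|\ah-\alpha_+|\big)=o_P\Big(\frac1{\sqrt{\log n}}\Big),\qquad\log|\Th-T|=o_P\big(\sqrt{\log n}\big).
\]
\end{theorem}

\begin{proof}
We first derive two relations that serve in all three cases. We work on the intersection of $\mathcal G$ with the event of Lemma \ref{upper}, which has probability $1-O(1/N)$. Put
\[
\widehat s=s(\Th),\qquad\widehat Y=Y^n_\eps(\Th),\qquad\Psi^*=\max_{0\le s\le N_T}\Psi_\alpha(s)\ge0 .
\]
By \eqref{Vinc},
\[
\Psi_\beta(s)-\Psi_\alpha(s)\le-\frac{(\beta-\alpha)^2s}{2(2\alpha-1)}+C|\beta-\alpha|\lambda^2\sqrt{1+s}\le-c(\beta-\alpha)^2s+C\lambda^4 .
\]
Whenever $\widehat\ell\ge N/2$, Lemma \ref{upper} at $(\ah,\Th)$ therefore gives
\begin{equation}\label{basic}
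c(\ah-\alpha)^2\widehat s+\kappa\widehat Y^2+|\log\Th|+\big(\Psi^*-\Psi_\alpha(\widehat s)\big)\le R:=N+\Psi^*-\widehat\ell+C\lambda^4 .
\end{equation}
All four terms on the left are nonnegative.

Next put $D=\log(\Th/\eps)-\widehat Y^2$, so that $D=N-O(R)$. A direct computation from \eqref{lik} shows that
\[
\ell^n_\eps(\beta,\Th)=h(\beta)D+\frac{\beta(\beta-1)}{2\beta-1}\,\partial_\beta\ell_\eps^n(\beta,\Th).
\]
At $\beta=\ah$ the last term vanishes if $\ah\in(a_1,a_2)$. It is nonnegative if $\ah$ is an endpoint, because $a_1<1<a_2$. Since $\Psi^*=O(N)$, we obtain, when $R=o(N)$,
\begin{equation}\label{hrel}
h(\ah)\le\frac{\widehat\ell}D=1+\frac{\Psi^*}N+O\Big(\frac{R+\lambda^4}N\Big),\qquad\text{with equality if }\ah\in(a_1,a_2).
\end{equation}

\emph{Proof of (i).} Here $h(\alpha)>1$, so \eqref{Vinc} gives
\begin{equation}\label{drift}
\Psi_\alpha(N_T)-\Psi_\alpha(s)\ge c(N_T-s)-C\lambda^4,\qquad0\le s\le N_T .
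\end{equation}
In particular $\Psi^*=\Psi_\alpha(N_T)+O(\lambda^4)$. Lemmas \ref{stab} and \ref{compare} give
\[
\widehat\ell\ge\ell_\eps^n(\alpha,T)\ge N+\Psi_\alpha(N_T)-C\lambda^2 .
\]
Hence $\widehat\ell\ge N/2$ and $R\le C\lambda^4$. From \eqref{basic} and \eqref{drift} we get $N_T-\widehat s\le C\lambda^4$, and then
\begin{equation}\label{loc}
|\Th-T|\le\eps e^{C\lambda^4},\qquad(\ah-\alpha)^2\le C\lambda^4/N .
\end{equation}
This proves the assertion on $\Th$. It also shows that $\ah\in(a_1,a_2)$, so \eqref{hrel} reads
\[
h(\ah)=h(\alpha)-(2\alpha-1)h'(\alpha)\frac{V_{N_T}}N+O(\lambda^4/N).
\]
Since $h'(\alpha)\ne0$, Taylor's formula and \eqref{loc} give $\alpha-\ah=(2\alpha-1)V_{N_T}/N+O(\lambda^4/N)$. By \eqref{ito} and \eqref{Vinc}, the variable $\alpha-\overline\alpha_\eps(T)=V_{N_T}/A_\eps(T)$ has the same expansion. The bound for $\ah$ now follows from \eqref{kol}, \eqref{EM} and $\log n=N+O(\lambda)$.

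We turn to $\check\alpha_n$. By $\mathcal M$ and \eqref{loc}, we have $|X^n_{\Th-u}-X_{T-u}|\le2N\sqrt\eps\,e^{C\lambda^4}$ for all $u\ge0$. As in Lemma \ref{stab}, this implies
\[
\big|Y^n_{\eps'}(\Th)-Y_{\eps'}(T)\big|+\Big|\sqrt{A^n_{\eps'}(\Th)}-\sqrt{A_{\eps'}(T)}\Big|\le4Ne^{C\lambda^4-N^{1/3}/2}\le N^{-3}.
\]
Also $|\log(\Th/T)|\le N^{-3}$ and $|Y_{\eps'}(T)|\le\lambda$, while $A_{\eps'}(T)\sim N/(2\alpha-1)$ by \eqref{ito} and \eqref{Vinc}. So \eqref{abar} gives $|\check\alpha_n-\overline\alpha_{\eps'}(T)|\le N^{-2}$ with probability $1-O(1/N)$. Finally, $\log n/\log(1/\eps')=1+O(N^{-2/3})$. By \eqref{kol}, the Kolmogorov distance for $\check\alpha_n$ differs by $O(N^{-2/3})$ from the one in \eqref{EM} with $\rho=\eps'$. This difference is $o(N^{-1/2})$, so both bounds follow.

\emph{Proof of (iii).} Here $h(\alpha)<1$, so $\Psi_\alpha(s)\le-cs+C\lambda^4$ and $\Psi^*\le C\lambda^4$. Lemma \ref{lower} with $x=0$ gives $\widehat\ell\ge N-o_P(\sqrt N)$. Thus $R=o_P(\sqrt N)$, and \eqref{basic} gives $\widehat s=o_P(\sqrt N)$. This is the assertion on $\Th$.

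Since $h(a_1)>1$ and $h(a_2)>1$, the inequality in \eqref{hrel} shows that $\ah\in(a_1,a_2)$ with probability tending to $1$. The equality then gives $h(\ah)=1+o_P(N^{-1/2})$. The only roots of $h=1$ are $\alpha_\pm$, and both are simple. The assertion on $\ah$ follows.

\emph{Proof of (ii).} Write $\alpha_*=\alpha_\pm$ and $\sigma=\sqrt{2\alpha_*-1}\,|h'(\alpha_*)|$. The true value is now $\alpha=\alpha_n$. The sign of $h'(\alpha_\pm)$ is $\pm$, so $\sqrt N(h(\alpha_n)-1)\to\sigma\mu$. By \eqref{fclt} and the symmetry of $w$,
\begin{equation}\label{psilim}
\big(N^{-1/2}\Psi_{\alpha_n}(xN\wedge N_T)\big)_{0\le x\le1}\law\big(\sigma(w_x+\mu x)\big)_{0\le x\le1}.
\end{equation}
By \eqref{Vinc}, $\Psi_{\alpha_*}-\Psi_{\alpha_n}=O(\lambda^2)$ on $[0,N_T]$. So for each fixed integer $m$, Lemma \ref{lower} gives
\[
\widehat\ell\ge N+\max_{0\le j<m}\Psi_{\alpha_n}(jN/m)-o_P(\sqrt N).
\]
Letting $m\to\infty$ and using the tightness in \eqref{psilim}, we obtain $R=o_P(\sqrt N)$.

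By \eqref{basic}, $\Psi_{\alpha_n}(\widehat s)=\Psi^*-o_P(\sqrt N)$. The limit in \eqref{psilim} has a unique maximizer, so the continuous mapping theorem yields
\[
\big(\Psi^*/\sqrt N,\ \widehat s/N\big)\law(\sigma M_\mu,G_\mu).
\]
As $0<G_\mu<1$, we have $-\log|\Th-T|=\widehat s+O(1)$ with probability tending to $1$. Also, \eqref{basic} now gives $\ah\to\alpha_*$ in probability. Hence equality holds in \eqref{hrel} with probability tending to $1$, and
\[
h'(\alpha_*)\sqrt N(\ah-\alpha_*)=\Psi^*/\sqrt N+o_P(1).
\]
This completes the proof.
\end{proof}

At $\alpha_\pm$, Theorem \ref{thm2} shows that the probability of $|\Th-T|\le n^{-x}$ tends to $1-\frac2\pi\arcsin\sqrt x$. The next theorem shows that this is optimal, simultaneously for all $x$.

\begin{theorem}\label{thm3}
Let $\alpha\in\{\alpha_-,\alpha_+\}$ and $x\in(0,1)$. For any estimators $T_n$ based on $(X_{i/n})_{i\le n}$, which may use the value of $\alpha$,
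\[
\limsup_{n\to\infty}\int_0^1\PP_{\alpha,\tau}\big(|T_n-\tau|\le n^{-x}\big)\,d\tau\le1-\frac2\pi\arcsin\sqrt x .
\]
\end{theorem}

\begin{proof}
Fix a small $\theta>0$. In this proof $\eps=n^{-1-\theta}$, so $N=(1+\theta)\log n$. Put $x'=x/(1+\theta)$ and $\PP^\eps_\tau=e^{\ell_\eps(\alpha,\tau)}\cdot\PP$.

We may replace $\PP_{\alpha,\tau}$ by $\PP_\tau^\eps$. Indeed, outside a set of measure $O(\sqrt{n\eps})$, the time $\tau$ is at distance at least $b=\sqrt{\eps/n}\ge\eps$ from all sampling times. The two laws agree on $\F_{\tau-\eps}$. Given this $\sigma$-field, the next observation, at time $t$ say, has law $\mathcal N(0,t-\tau)$ under one and $\mathcal N(X_{\tau-\eps},t-\tau+\eps)$ under the other. Later increments are Brownian under both. Since $\EE_{\alpha,\tau}X_{\tau-\eps}^2\le C\eps$, the laws of the sample are within $C\sqrt{\eps/b}\to0$ in total variation.

Put $S_\tau(s)=\ell_{e^{-s}}(\alpha,\tau)-s$. For integers $0\le j\le N$, let $\mathcal A_{\tau,j}$ be the event that
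\[
S_\tau(k)>j+N^{1/3}\text{ for some integer }k\in[\theta N,N],\quad\text{and}\quad S_\tau(s)\le j\text{ for all }s\in[x'N,N].
\]
By \eqref{walk} and \eqref{fclt}, $N^{-1/2}S_\tau(N\,\cdot)$ converges in law under $\PP^\eps_\tau$ to a positive multiple of $w$. On $\{\theta<G_0<x'\}$, the maximum of $w$ on $[\theta,1]$ strictly exceeds both $0$ and its maximum on $[x',1]$. Hence, for each $\tau$,
\begin{equation}\label{early}
\liminf_n\PP^\eps_\tau\Big(\bigcup_j\mathcal A_{\tau,j}\Big)\ge P(\theta<G_0<x').
\end{equation}

Fix $j$ and put $\xi_\tau=e^{\ell_\eps(\alpha,\tau)}\one_{\mathcal A_{\tau,j}}$. Divide $[0,1]$ into intervals $I$ of length $n^{-x}=e^{-x'N}$, the last possibly shorter, and put $Z_I=\int_I\xi_\tau d\tau$. Whatever the estimator,
\[
\int_0^1\PP_\tau^\eps\big(|T_n-\tau|\le n^{-x},\ \mathcal A_{\tau,j}\big)d\tau\le3\,\EE\max_IZ_I .
\]
Lemma \ref{null}, applied at each scale $e^{-k}$ with $\theta N\le k\le N$, gives
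\[
\PP\big(\max_IZ_I>0\big)\le CN^{11}e^{-j-N^{1/3}}.
\]
For $\tau<\tau'$ in the same interval, the second condition in $\mathcal A_{\tau',j}$ gives $\EE[\xi_{\tau'}|\F_\tau]\le e^j/((\tau'-\tau)\vee\eps)$. As $\EE\xi_\tau\le1$, it follows that $\sum_I\EE Z_I^2\le2(1+N)e^j$. By the Cauchy-Schwarz inequality,
\[
\EE\max_IZ_I\le CN^6e^{-N^{1/3}/2}.
\]
The sum of these bounds over $j\le N$ tends to $0$. By \eqref{early} and Fatou's lemma, the upper limit in the theorem is at most $1-P(\theta<G_0<x')$. Let $\theta\to0$.
\end{proof}

\section{General pinning forces and unknown pinning level}

The constants $2\pm\sqrt2$ come from a general criterion. Let $f\in C^2(\mathbb R)$. Assume that $f,f',f''$ have polynomial growth, and that $yf(y)+y^2/2\le C-cy^2$. For $T\in(0,1]$ and $m\in\mathbb R$, let $\PP^f_{T,m}$ be the law of
\[
X_0=0,\qquad dX_t=\frac{\one_{\{t<T\}}}{\sqrt{T-t}}\,f\Big(\frac{X_t-m}{\sqrt{T-t}}\Big)dt+dW_t .
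\]
With $t=T-Te^{-s}$, the process $U_s=(X_t-m)/\sqrt{T-t}$ solves $dU=(f(U)+U/2)ds+dB$. This diffusion is positive recurrent, with invariant density $p\propto\exp(2F(y)+y^2/2)$, where $F'=f$. By the assumption on $f$, every moment of $\sup_{k\le s\le k+1}|U_s|$ is bounded in $k$. Hence
\begin{equation}\label{slow}
U_s=o(s^\theta)\quad\text{a.s., for every }\theta>0 .
\end{equation}
In particular $X_T=m$. Define
\[
h_f=\frac12\int f^2p\,dy=\frac12+\frac{I(p)}8,\qquad I(p)=\int\Big(\frac{p'}p+y\Big)^2p\,dy .
\]
The equality follows from $p'/p=2f+y$ and integration by parts. The quantity $I(p)$ is the Fisher information of $p$ relative to the standard normal law.

Let $\nu_T=\mathcal N(0,T)$. The mixtures for a known level and for an unknown level are
\[
\QQ^f_1=\int_0^1\PP^f_{T,0}\,dT,\qquad\QQ^f_{3/2}=\int_0^1\!\!\int\PP^f_{T,m}\,\nu_T(dm)\,dT .
\]
Replacing either prior by an equivalent one does not affect the next theorem.

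\begin{theorem}\label{thm4}
Let $\mathsf d\in\{1,\frac32\}$. If $h_f<\mathsf d$, then $\QQ^f_{\mathsf d}$ is equivalent to $\PP$. If $h_f\ge\mathsf d$, the two measures are singular. Thus equivalence holds exactly when $I(p)<4$ if the level is known, and exactly when $I(p)<8$ if it is unknown.
\end{theorem}

For $f(y)=-\alpha y$ with $\alpha>\frac12$ we have $h_f=h(\alpha)$, and $h(\alpha)<\frac32$ means $|\alpha-3|<\sqrt6$. For $f(y)=c/2-y$ we have $I(p)=c^2$, and the threshold for an unknown level is the constant $\sqrt8$ of \cite{DM}.

\begin{proof}
Put $q=(f'+yf+f^2)/2$ and $y_t=(X_t-m)/\sqrt{\tau-t}$. By Girsanov's theorem and It\^o's formula, the log-density of $\PP^f_{\tau,m}$ on $\F_{\tau-\rho}$, for $\rho\le\tau$, is
\begin{equation}\label{genlik}
\ell^f_\rho(\tau,m)=F(y_{\tau-\rho})-F(y_0)-\int_0^{\tau-\rho}q(y_t)\frac{dt}{\tau-t}.
\end{equation}
We set $\ell^f_\rho=0$ for $\rho>\tau$. Integration by parts gives $\int qp=-h_f$. Define $g$ by
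\[
g'(y)=\frac2{p(y)}\int_{-\infty}^y(q+h_f)p=-\frac2{p(y)}\int_y^\infty(q+h_f)p .
\]
Since $y(\log p)'\le C-cy^2$, the function $g'$ has polynomial growth. It solves $\frac12g''+(f+y/2)g'=q+h_f$. So under $\PP^f_{T,m}$, It\^o's formula and \eqref{slow} give
\begin{equation}\label{genwalk}
\ell^f_{Te^{-s}}(T,m)=h_fs+\int_0^sg'(U_v)\,dB_v+o(s^{1/4})\quad\text{a.s.}
\end{equation}
The bracket of the martingale, divided by $s$, tends to $\int(g')^2p$. In particular \eqref{lln} holds with $h_f$ in place of $h(\alpha)$.

\emph{The case $h_f<\mathsf d$.} For $\mathsf d=1$, the proof of Theorem \ref{thm1}(i) applies without change. For $\mathsf d=\frac32$, choose $\theta>0$ such that $\gamma=h_f+2\theta-\frac12\in(0,1)$. Let $\mathcal E_{\tau,m,\eps}$ be empty if $\tau<1/H$. Otherwise let it be the event that
\[
e^{\ell^f_\rho(\tau,m)}\le H\rho^{-h_f-\theta}\quad\text{and}\quad|X_{\tau-\rho}-m|\le H\rho^{1/2-\theta}\qquad\text{for all }\rho\in[\eps,1].
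\]
Put $\xi_\tau=\int e^{\ell^f_\eps(\tau,m)}\one_{\mathcal E_{\tau,m,\eps}}\nu_\tau(dm)$, and keep only the constraints at $\rho=(\tau-t)\vee\eps$. The second constraint confines $m$ to an $\F_t$-measurable set of $\nu_\tau$-measure at most $H^{3/2}\rho^{1/2-\theta}$. Hence
\[
\EE[\xi_\tau|\F_t]\le H^{5/2}(\tau-t)^{-\gamma},
\]
and Lemma \ref{second} bounds $\int_0^1\xi_\tau d\tau$ in $L^2(\PP)$, uniformly in $\eps$. By \eqref{slow} and \eqref{genwalk}, $\PP^f_{\tau,m}(\bigcap_\eps\mathcal E_{\tau,m,\eps})\uparrow1$ as $H\to\infty$. The limiting argument of Theorem \ref{thm1}(i) now gives absolute continuity. Its zero-one argument gives equivalence, because the family $(\nu_\tau)$ is invariant under Brownian scaling.

\emph{The case $h_f\ge\mathsf d$.} We first check that $g'\not\equiv0$. Otherwise $q\equiv-h_f$, and $\psi=f+y$ satisfies $\psi'-y\psi+\psi^2=1-2h_f$. Integrating against the standard normal law gives $E\psi(Z)^2=1-2h_f<0$, which is impossible.

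The law of the iterated logarithm therefore applies to the martingale in \eqref{genwalk}. By \eqref{slow} and \eqref{genlik}, the left side of \eqref{genwalk} oscillates by $o(s^{1/4})$ on $[s,s+1]$. It follows that, $\PP^f_{T,m}$-a.s.,
\begin{equation}\label{io}
\ell^f_{e^{-k}}(T,m)>\mathsf dk+\sqrt k\qquad\text{for infinitely many integers }k .
\end{equation}

Put $\eta_k=e^{-k-k^{1/4}}$. Let $\Gamma_k$ consist of the pairs $(\tau,m')$ with $\tau\in\eta_k\mathbb Z\cap(0,1]$, where $m'=0$ if $\mathsf d=1$, and $m'\in\sqrt{\eta_k}\,\mathbb Z\cap[-k,k]$ if $\mathsf d=\frac32$. Then $|\Gamma_k|\le Ck\eta_k^{-\mathsf d}$. By Markov's inequality and the Borel-Cantelli lemma, the event
\[
\mathcal D=\Big\{\max_{\Gamma_k}\ell^f_{e^{-k}}>\mathsf dk+k^{1/3}\text{ for infinitely many }k\Big\}
\]
is $\PP$-null.

Now work under $\PP^f_{T,m}$, with $m=0$ if $\mathsf d=1$. For large $k$, pick $(\tau,m')\in\Gamma_k$ with $|\tau-T|\le\eta_k$ and $|m'-m|\le\sqrt{\eta_k}$. For $t\le T-e^{-k}/2$, replacing $(T,m)$ by $(\tau,m')$ changes $y_t$ by at most $C(1+|y_t|)e^{-k^{1/4}/2}$. It changes $T-t$ by a factor $1+O(e^{-k^{1/4}})$. By \eqref{slow} and polynomial growth, each of the three terms in \eqref{genlik} with $\rho=e^{-k}$ then changes by $o(k^{1/4})$. So \eqref{io} implies that $\mathcal D$ occurs, and $\QQ^f_{\mathsf d}(\mathcal D)=1$.
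\end{proof}

\end{document}
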